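# Exponential Asymptotic Optimality in Average-Reward Restless Bandits without a Tight LP Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward restless bandits with $N$ identical arms on a general state space. The known $O(\exp(-CN))$ optimality gaps are proved by comparison with the LP relaxation, and they require a neutral state of positive stationary mass. This non-degeneracy condition fails for continuously distributed states, where the relaxation is typically loose by $\Omega(1/N)$. We show that exponential optimality survives the loss of a tight relaxation. For ergodic, locally stable arms whose transition law is regular near the activation threshold, an index policy with occasional resets is within $\exp(-CN)$ of the *true* optimal reward. No global attractor is assumed, and $C$ does not depend on the number of states. The reason is an exact statement: on a set of configurations of probability $1-\exp(-CN)$, the optimal actions of the $N$-armed problem are precisely those of the index rule. We also show that without threshold regularity the true gap of the index rule can be $\Omega(1/N)$.

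## 1 Introduction

In a restless bandit (RB) [18], a controller watches $N$ Markovian arms and activates a fraction $\alpha$ of them in every period. The general problem is PSPACE-hard [15]. The usual remedy is to compute a single-armed index and activate the arms whose indices are largest. A basic question is how much reward per arm this loses when $N$ is large.

Weber and Weiss [17] and Verloop [16] showed that the loss vanishes under a global attractor condition. Gast, Gaujal and Yan [5, 6] improved this to $O(\exp(-CN))$ for non-degenerate instances with a uniform global attractor. Hong, Xie, Chen and Wang obtained $O(1/\sqrt N)$ gaps without any attractor condition [8, 9]. In [10] they recovered the exponential rate under aperiodic unichain, non-degeneracy and local stability assumptions, and asked what mechanism produces this rate.

All of these exponential bounds show that a policy nearly attains the value $R^{\rm rel}$ of the LP relaxation. Non-degeneracy supplies order $N$ arms in a neutral state, which absorb the fluctuations of demand at no cost. When the state is a wear level, a workload or an estimation error with a continuous distribution, there is no such reservoir. Every policy then typically stays polynomially far from $R^{\rm rel}$.

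Lower bounds of this kind are why non-degeneracy is regarded as necessary [5, 10]. As Hong et al. point out, however, they concern $R^{\rm rel}$ and not the optimal reward. Can a simple policy be exponentially close to the optimum when the optimum itself is polynomially far from the relaxation?

### Our contributions

We show that it can. Our policy ranks the arms by their LP index. If the cutoff index leaves a narrow window around zero, it runs a reset routine for a fixed number of steps.

**Theorem (informal version of Theorem 1).** *Suppose the arm is ergodic, locally stable and regular near the threshold, and has stationary mass close to the threshold on both sides. Then the index policy with resets is within $\exp(-CN)$ of the optimal reward.*

The theorem covers continuous-state arms with relaxation gap $\Omega(1/N)$ and certain finite degenerate arms with relaxation gap $\Omega(1/\sqrt N)$. It therefore cannot be proved by comparison with $R^{\rm rel}$. We identify the optimal actions instead.

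**Theorem (informal version of Theorem 2).** *Under the same assumptions, the optimal actions at all but exponentially unlikely configurations are exactly the index actions, for horizons up to $\exp(CN)$. If all transition laws overlap, an exactly average-optimal policy follows the index rule for all but an $\exp(-CN)$ fraction of the time.*

The mechanism is that the other arms change the price of activation without changing the order of the arms near the threshold. To prove this, we show that one arm has only a small influence on the optimal future loss. The difficulty is that changing one arm displaces another at the cutoff, which displaces others in turn. Local stability controls only the signed mean of this cascade. We prove that the cascade itself dies out.

### Other related work

Gast and Narasimha [7] prove an exponential gap for model predictive control, and Hong et al. [11] prove an $O(1/N)$ gap for weakly coupled MDPs. Both results assume finite state spaces and non-degeneracy. Fu, Moran and Niño-Mora [4] do not assume non-degeneracy, but their exponential rate concerns convergence in probability.

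The closest comparison with the true optimum is by Yan, Wang and Ying [19], who obtain $\widetilde O(1/N)$ for degenerate finite-horizon RBs. Greedy rules are known to be exactly optimal in special models, such as monotone two-state channels [1] or the i.i.d. example in [5, Remark 3.1]. We assume no monotonicity of the dynamics. For indexability on real state spaces, see [13, 14].

We borrow the LP index from [2, 6], the ID routine from [9], the operator $\Phi$ and local stability from [10], and path coupling from [3]. Interchange arguments are classical in scheduling.

### Paper organization

Section 2 sets up the problem. Section 3 gives the assumptions and the policy. Section 4 states the results, and Sections 5 and 6 prove them. Section 7 concludes.

## 2 Problem setup

An arm has a standard Borel state space $\mathbb S$, actions $a\in\{0,1\}$, transition laws $P_a(s)$, and a bounded measurable reward $r(s,a)$. There are $N$ arms, which move independently given their states and actions. Exactly $\alpha N$ arms take action $1$ in each step, where $\alpha\in(0,1)$ and $\alpha N$ is an integer.

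A *configuration* is a vector $x=(s_1,\dots,s_N)$. Feasible action vectors are written $\mathbf a$, and $X'$ denotes the next configuration. Policies may be randomized and history-dependent.

Let $R^+(\pi,x)$ and $R^-(\pi,x)$ be the limsup and liminf of the expected time-average reward per arm, starting from $x$. Put $R^*(N,x)=\sup_\pi R^+(\pi,x)$. The *optimality gap* of $\pi$ is $R^*(N,x)-R^-(\pi,x)$.

**Additional notation.** We write $\nu\varphi=\int\varphi\,d\nu$ and $x\varphi=\frac1N\sum_i\varphi(s_i)$. For functions, $\|\cdot\|$ is the supremum norm, $\operatorname{osc}F=\sup F-\inf F$, and $\operatorname{osc}_G$ is the oscillation on a set $G$. For probability measures, $\|\nu-\nu'\|\in[0,1]$ is the total variation distance, so $|\nu\varphi-\nu'\varphi|\le\|\nu-\nu'\|\operatorname{osc}\varphi$.

Two configurations are *neighbors* if they differ in one coordinate. A function of $x$ is *symmetric* if it is invariant under permutations of the arms.

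## 3 Index policy with resets

### 3.1 LP relaxation

The relaxation imposes the budget only in stationary expectation. We assume throughout that it has a primal–dual solution of the following form.

The dual solution consists of numbers $\lambda,R^{\rm rel}$ and a bounded measurable $f$ such that
$$f(s)=\max_aQ(s,a),\qquad Q(s,a)=r(s,a)-\lambda(a-\alpha)-R^{\rm rel}+P_a(s)f .$$
The *LP index* is $I(s)=Q(s,1)-Q(s,0)$.

The primal solution consists of a measurable activation probability $c(s)$, equal to $1$ when $I(s)>0$ and to $0$ when $I(s)<0$, and a stationary law $\mu^*$ of $P=cP_1+(1-c)P_0$ with $\mu^*c=\alpha$. For finite $\mathbb S$ and $\mu^*>0$, these conditions are complementary slackness.

Define the *loss*
$$\ell(x,\mathbf a)=\sum_i\big(I(s_i)^+-a_iI(s_i)\big)=\sum_i|a_i-c(s_i)|\,|I(s_i)|\in[0,N\|I\|].$$
Since $f(s)-Q(s,a)=I(s)^+-aI(s)$ and $\sum_ia_i=\alpha N$,
$$\frac1N\sum_ir(s_i,a_i)=R^{\rm rel}-\frac{\ell(x,\mathbf a)}N+xf-\mathbb E[X'f\mid x,\mathbf a].\tag{1}$$
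The last two terms telescope over time. Maximizing the average reward is therefore the same as minimizing the average loss.

Let $W(u)=\{s:|I(s)|\le u\}$. Our assumptions involve constants $K\ge1$, $L>0$ and $\rho,\theta,p\in(0,1)$, which we call the *basic constants*.

**Assumption 1 (Ergodicity).** $\|P^k(s,\cdot)-\mu^*\|\le K\rho^k$ for all $s$ and $k$.

For finite $\mathbb S$ this says that $P$ is an aperiodic unichain.

**Assumption 2 (Regular threshold).** There is a state $\tilde s$ with $I(\tilde s)=0$, and:

- (a) $\|P_a(s)-P_a(s')\|\le L|I(s)-I(s')|$ for $a\in\{0,1\}$ and $s,s'\in W(2/L)$;
- (b) $\|P_1(\tilde s)-P_0(\tilde s)\|\le1-\theta$ and $\mu^*\big(W(\theta/(4L))\big)\ge p$.

Part (a) says that near the threshold the index determines the dynamics. It keeps the *uniqueness* of the neutral state from [10], while $\tilde s$ may have zero mass. The inequality in (a) is trivial when $|I(s)-I(s')|\ge1/L$. Hence
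$$\text{it holds whenever the closed interval between $I(s)$ and $I(s')$ meets }[-1/L,1/L].\tag{2}$$

**Assumption 3 (Local stability).** Let $d=P_1(\tilde s)-P_0(\tilde s)$ and
$$\Phi\varphi=P\varphi-(c-\alpha)\,d\varphi-\mu^*\varphi .$$
Then $\|\Phi^k\varphi\|\le K\rho^k\|\varphi\|$ for all $k$ and all bounded measurable $\varphi$.

**Remark 1 (Checking stability).** The operator $\Phi$ is a rank-one perturbation of $P-\mathbf 1\mu^*$. By Assumption 1 and the Sherman–Morrison formula, for $|z|\le1$ the operator $\mathrm{Id}-z\Phi$ is invertible exactly when
$$w(z)=1+\sum_{k\ge1}z^k\,dP^{k-1}c$$
is nonzero. So Assumption 3 holds for some $K,\rho$ if and only if the scalar function $w$ has no zero in the closed unit disc.

The stationary mass available within distance $\delta$ of the threshold is
$$\omega(\delta)=\min\{\alpha-\mu^*(I>\delta),\ \mu^*(I\ge-\delta)-\alpha\}.$$
Non-degeneracy corresponds to $\omega(0)>0$. We need only $\omega(\delta)>0$ for a small positive $\delta$.

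### 3.2 Subroutine 1: index rule

An *index action* activates $\alpha N$ arms with the largest values of $I$. The *index rule* takes such an action, breaking ties uniformly at random. We denote its loss by $\ell_*(x)=\min_{\mathbf a}\ell(x,\mathbf a)$ and its transition operator by $\mathcal P$.

Call $x$ *balanced* if
$$\#\{i:I(s_i)>\delta\}\le\alpha N\le\#\{i:I(s_i)\ge-\delta\}.$$
In that case there is a *cutoff* $u\in[-\delta,\delta]$ such that, under any index action, active arms have $I\ge u$ and passive arms have $I\le u$.

### 3.3 Subroutine 2: ID routine

This is the routine of [9]. Each arm independently draws an ideal action from $\mathrm{Bernoulli}(c(s_i))$. Take the longest prefix $1,\dots,n$ of arms containing at most $\alpha N$ ideal ones and at most $(1-\alpha)N$ ideal zeros. These arms take their ideal actions. The other arms take actions that meet the budget.

### 3.4 Constructing the policy

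**Index policy with resets** (parameters $\delta$ and $T$). Repeat the following:

1. If the configuration is balanced, apply the index rule for one step.
2. Otherwise, *reset*: apply the ID routine for $T$ steps.

To describe typical configurations, put $g=(1-\rho)/6$ and $\gamma=1-3g>\rho$. Given $0<\omega\le\omega(\delta)$, put $\eta=\omega/4$ and define
$$V(x)=\sum_{\varphi\in\{c,\ \mathbf 1_{I>\delta},\ \mathbf 1_{I\ge-\delta}\}}\ \sum_{k\ge0}\gamma^{-k}\big|(x-\mu^*)\Phi^k\varphi\big|,\qquad G=\{V\le\eta\},\qquad G^+=\{V\le2\eta\}.$$
The policy never computes $V$. The terms with $k=0$ show that every $x\in G^+$ is balanced. They also show that, at such $x$, an index action gives each of the two actions to at least $\omega N/2$ arms in $W(\delta)$.

## 4 Main results

### 4.1 Optimality guarantees

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is $\delta_*>0$, depending only on the basic constants, with the following property. Let $0<\delta\le\delta_*$ and $\omega(\delta)\ge\omega>0$. Then there are $T$, $N_0$ and $C>0$ such that the index policy with resets satisfies*
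$$R^*(N,x)-R^-(\pi,x)\le e^{-CN}\qquad\text{for all $N\ge N_0$ and all $x$.}$$
*The constants $T,N_0,C$ depend only on the basic constants, $\alpha$, $\delta$, $\omega$ and $\|I\|$.*

In particular, the theorem applies whenever $\omega(\delta)>0$ for every $\delta>0$.

**Theorem 2.** *In the setting of Theorem 1, the constants can be chosen so that the following hold for $N\ge N_0$.*

*(a) A configuration drawn from $(\mu^*)^{\otimes N}$ lies in $G$ with probability at least $1-e^{-CN}$. In the problem with horizon at most $e^{CN}$ and terminal reward $\sum_if(s_i)$, the optimal actions at every $x\in G$ are exactly the index actions.*

*(b) Suppose also that $\|P_a(s)-P_{a'}(s')\|\le1-\theta'$ for some $\theta'>0$ and all $s,s',a,a'$, and let $N_0$ depend on $\theta'$. Then the average-reward optimality equation has a bounded solution, unique up to a constant. Its optimizing actions at every $x\in G$ are exactly the index actions. Every stationary policy that takes optimizing actions is average-optimal, and its expected long-run fraction of time outside $G$ is at most $e^{-CN}$.*

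The main application is to arms with a real state.

**Corollary 1.** *Let $\mathbb S=[0,1]$. Suppose the laws $P_a(s)$ are Lipschitz in $s$ in total variation and have densities bounded between two positive constants. Suppose $I$ is continuous, has a single zero $\tilde s\in(0,1)$, and has difference quotients bounded below by a positive constant near $\tilde s$. If $w$ has no zero in the closed unit disc, then Theorem 1 and both parts of Theorem 2 apply, and*
$$R^*(N,x)-R^-(\pi,x)=O(e^{-CN}),\qquad\text{whereas}\qquad R^{\rm rel}-R^*(N,x)=\Omega(1/N).$$

**Remark 2 (Whittle's index).** On balanced configurations the index rule uses only the order of the states in $W(\delta)$ and the side on which every other state lies. Any index that agrees with $I$ in these respects gives the same actions. In Corollary 1, for small $\delta$, this includes Whittle's index whenever that index is continuous, is strictly increasing near $\tilde s$, and takes its value at $\tilde s$ nowhere else.

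### 4.2 Discussion of the LP bound and the assumptions

The next result shows that the relaxation cannot certify Theorem 1.

**Proposition 1.** *Suppose $P_a(s)(I>0)\in[\sigma,1-\sigma]$ for some $\sigma>0$ and all $s,a$. Let $m(u)=\sup_{s,a}P_a(s)(|I|<u)$. There is $C_1>0$ such that, for large $N$ and every $u>0$,*
$$R^{\rm rel}-R^*(N,x)\ge u\big(C_1/\sqrt N-m(u)\big).$$

**Finite degenerate instances.** Start with a finite, non-degenerate, locally stable arm with positive transition probabilities, in which $\tilde s$ is the only zero of $I$. Redirect each transition into $\tilde s$ to one of two copies $\tilde s^+,\tilde s^-$, with probabilities $c(\tilde s)$ and $1-c(\tilde s)$. Lower $r(\tilde s^+,0)$ and $r(\tilde s^-,1)$ by $\delta$.

The dual solution is unchanged, $I(\tilde s^\pm)=\pm\delta$, and the instance is now degenerate. Averaging over the two copies recovers the original $P$ and $\Phi$. So for small $\delta$ the assumptions hold with constants independent of $\delta$, and Theorem 1 applies. Proposition 1 gives a relaxation gap of $\Omega(1/\sqrt N)$.

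**When Assumption 2(a) is violated.** Nearly neutral states with different dynamics can destroy the conclusion.

**Proposition 2.** *There is an arm satisfying Assumptions 1, 2(b) and 3, with $\omega(\delta)>0$ for all $\delta>0$, on which the index rule has optimality gap $\Omega(1/N)$.*

## 5 Analysis of the policy (Proofs of Theorems 1 and 2)

We state four key lemmas, deduce the theorems, and then prove the lemmas.

### 5.1 Framework and key lemmas

Let $\tau$ be the integer from Lemma 5 below, which depends only on the basic constants. Put
$$B=\frac{3K}{1-\rho/\gamma},\qquad\beta=\frac g{4LB},\qquad K_1=6\cdot2^\tau,\qquad K_2=3\tau K_1,$$
$$\delta_*=\min\Big\{\frac{g^2\beta}8,\ \frac1{168\cdot4^\tau L},\ \frac1{8LK_2}\Big\},\qquad\varepsilon_N=\exp\Big(-\frac{g^2\eta^2N}{8B^2}\Big).$$
In particular, $\delta\le\min\{\beta,1/L\}$. From now on $N$ is large. All $o(\cdot)$ terms depend only on the constants listed in Theorem 1.

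By Assumption 3, $V\le2B$, and changing one arm changes $V$ by at most $2B/N$. For a random configuration $Z$ with independent coordinates, the bounded differences inequality [12] therefore gives
$$\mathbb P\big[V(Z)>\mathbb EV(Z)+g\eta/2\big]\le\varepsilon_N.\tag{3}$$
If $Z\sim(\mu^*)^{\otimes N}$, then $\mathbb EV(Z)\le B/\sqrt N$, so $\mathbb P[Z\notin G]\le\varepsilon_N$. In particular, $G$ is nonempty.

Write $\operatorname{Lip}F$ for the supremum of $|F(x)-F(y)|$ over neighbors $x,y\in G^+$.

**Lemma 1 (One-step estimates).**

*(a) For all $x$ and $\mathbf a$,*
$$\mathbb E[V(X')\mid x,\mathbf a]\le(1-3g)V(x)+4LB\,\ell(x,\mathbf a)/N+B/\sqrt N.$$

*(b) If $x$ is balanced, then $\ell_*(x)\le\delta NV(x)$. Also $\operatorname{Lip}\ell_*\le\delta$.*

*(c) Let $v\in\{\eta,2\eta\}$ and $V(x)\le v$. If $\ell(x,\mathbf a)\le\beta vN$, and in particular if $\mathbf a$ is an index action, then $\mathbb P[V(X')>(1-g)v\mid x,\mathbf a]\le\varepsilon_N$.*

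*(d) Every bounded measurable $F$ satisfies $\operatorname{osc}_GF\le N\operatorname{Lip}F+N\varepsilon_N\operatorname{osc}F$.*

The main technical step is that the index rule forgets a change in a single arm.

**Lemma 2 (Contraction).** *For every bounded measurable symmetric $F$ and every $t\ge0$,*
$$\operatorname{Lip}(\mathcal P^tF)\le K_12^{-t/\tau}\operatorname{Lip}F+K_1\varepsilon_N\operatorname{osc}F.$$

**Lemma 3 (Accumulated loss).** *Let $H_n=\sum_{t<n}\mathcal P^t\ell_*$. Uniformly in $n\le N$,*
$$\operatorname{Lip}H_n\le2\tau K_1\delta+o(1),\qquad\operatorname{osc}_GH_n\le\frac{\delta\eta N}{2g}+o(N).$$

**Lemma 4 (Reset).** *There is $T$ such that, from any configuration, $T$ steps of the ID routine end in $G$ with probability at least $1/2$.*

We also use an elementary occupation bound. Suppose a Markov chain reaches a set $\mathcal G$ within $T_0$ steps with probability at least $1/4$ from every state, and leaves it with probability at most $\varepsilon_N$ per step. The probability $p_t$ of being outside $\mathcal G$ satisfies $p_{t+T_0}\le\frac34p_t+T_0\varepsilon_N$. Hence
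$$\limsup_tp_t\le4T_0\varepsilon_N.\tag{4}$$

### 5.2 Exact optimality (Proof of Theorem 2)

The minimal expected loss over $n$ steps is given by $J_0=0$ and
$$J_{n+1}(x)=\min_{\mathbf a}q_n(x,\mathbf a),\qquad q_n(x,\mathbf a)=\ell(x,\mathbf a)+\mathbb E[J_n(X')\mid x,\mathbf a].$$
Each $J_n$ is symmetric. Fix $C_0>0$ such that $\varepsilon_N+2^{-N/\tau}\le e^{-2C_0N}$ for large $N$.

**Proposition 3.** *Suppose $\operatorname{osc}J_k\le e^{C_0N}$ for all $k\le n$. Then for every $x\in G$, every index action $\mathbf a^*$ and every feasible $\mathbf a$,*
$$q_n(x,\mathbf a)-q_n(x,\mathbf a^*)\ge\tfrac14\big(\ell(x,\mathbf a)-\ell_*(x)\big).\tag{5}$$

*Proof.* We use induction on $n$ and assume (5) for all smaller indices. Put
$$\kappa=\delta/g^2\le\beta/8,\qquad A=\delta\eta N/g=g\kappa\eta N,\qquad j_k=\inf_GJ_k.$$
Note that $4LB\kappa\le1/2$.

**Step 1: bounds on $G$.** For $1\le k\le n$, the function $J_k-\ell_*-\mathcal PJ_{k-1}$ vanishes on $G$ by the induction hypothesis. Everywhere it lies in $[-\operatorname{osc}J_{k-1},0]$.

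Iterate this relation $k'=\min(k,N)$ times. By Lemma 1(c), the chain leaves $G$ within $t$ steps with probability at most $t\varepsilon_N$. Therefore
$$\big|J_k-H_{k'}-\mathcal P^{k'}J_{k-k'}\big|\le N^2\varepsilon_Ne^{C_0N}=o(1)\quad\text{on }G.$$
If $k\le N$, then $J_{k-k'}=0$. Otherwise Lemmas 1(d) and 2 give
$$\operatorname{osc}_G\mathcal P^NJ_{k-N}\le N(K_1+1)e^{-C_0N}=o(1).$$
So on $G$, the function $J_k$ equals $H_{k'}$ plus a constant, up to an $o(1)$ error that is uniform in $k$. By Lemma 3, for all $k\le n$,
$$|J_k(x)-J_k(y)|\le K_2\delta\ \text{ for neighbors }x,y\in G,\qquad\operatorname{osc}_GJ_k\le A.\tag{6}$$
For $x\in G$, Lemma 1(b,c) now gives
$$j_{k+1}\le q_k(x,\mathbf a^*)\le gA+j_k+A+o(1)\le j_k+2A.\tag{7}$$

**Step 2: a global lower bound.** We claim that
$$J_k(x)\ge j_k-\kappa NV(x)\qquad\text{for all $x$ and all $k\le n$.}\tag{8}$$
This is clear for $k=0$, and for $x\in G$. Suppose it holds for some $k<n$, and let $V(x)>\eta$. Using Lemma 1(a), the bound $4LB\kappa\le1$, and then (7),
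$$\begin{aligned}J_{k+1}(x)&\ge j_k-\kappa NV(x)+\kappa N\big(3g\eta-B/\sqrt N\big)\\&\ge j_k+2A-\kappa NV(x)\ \ge\ j_{k+1}-\kappa NV(x).\end{aligned}$$

**Step 3: expensive actions.** Let $x\in G$ and $\ell(x,\mathbf a)>\beta\eta N$. By (8) and Lemma 1(a),
$$q_n(x,\mathbf a)\ge j_n+\tfrac12\ell(x,\mathbf a)-\kappa\eta N.$$
By (7), $q_n(x,\mathbf a^*)\le j_n+\kappa\eta N$. Since $2\kappa\eta N\le\beta\eta N/4<\ell(x,\mathbf a)/4$, inequality (5) follows.

**Step 4: interchange.** Let $x\in G$, $\ell(x,\mathbf a)\le\beta\eta N$ and $\mathbf a\ne\mathbf a^*$. Choose arms $i,i'$ with $(a_i,a_{i'})=(0,1)$ and $(a_i^*,a_{i'}^*)=(1,0)$. Exchanging their actions lowers the current loss by $\Delta=I(s_i)-I(s_{i'})\ge0$. A cutoff in $[-\delta,\delta]$ lies between the two indices, so (2) applies to these states.

Let $\Psi(z,z')$ be the expectation of $J_n$ when these two arms move to $z,z'$ and the others move according to $\mathbf a$. Since $J_n$ is symmetric, so is $\Psi$. The expected future losses before and after the exchange are therefore
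$$\big(P_0(s_i)\otimes P_1(s_{i'})\big)\Psi\qquad\text{and}\qquad\big(P_0(s_{i'})\otimes P_1(s_i)\big)\Psi .$$

By Lemma 1(c) and $4B/N\le g\eta$, with probability at least $1-\varepsilon_N$ the other arms move so that the configuration lies in $G$ for *every* $z,z'$. By (6), the oscillation of $\Psi$ in either argument is at most $K_2\delta+\varepsilon_Ne^{C_0N}\le2K_2\delta$. Changing one factor at a time and using (2), the two future losses differ by at most
$$2\cdot L\Delta\cdot2K_2\delta\le\Delta/2.$$

The exchange thus lowers $q_n$ by at least $\Delta/2$, and the new action still has loss at most $\beta\eta N$. Repeating until we reach $\mathbf a^*$ proves (5). ∎

*Proof of Theorem 2(a).* The probability of $G$ was bounded after (3). By (1), the finite-horizon problem is the problem of minimizing the total loss. Since $\operatorname{osc}J_k\le kN\|I\|$, Proposition 3 applies for all $n\le e^{C_0N/2}$. It shows that all index actions have the same value and that every other action is strictly worse. We may take $C=C_0/3$. ∎

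*Proof of Theorem 2(b).* By induction on $n$, changing one arm changes $J_n$ by at most $\|I\|\sum_{k<n}(1-\theta')^k$. Hence $\operatorname{osc}J_n\le N\|I\|/\theta'$, and (5) holds for all $n$.

Any two $N$-armed transition laws are at distance at most $1-(\theta')^N$. The Bellman operator therefore contracts the seminorm $\operatorname{osc}$ by this factor. So there are a number $\Lambda$ and a bounded function $h$, unique up to a constant, with
$$\Lambda+h(x)=\min_{\mathbf a}\big\{\ell(x,\mathbf a)+\mathbb E[h(X')\mid x,\mathbf a]\big\},\qquad\operatorname{osc}(J_n-h)\to0 .$$
By (1), this is the optimality equation written in terms of loss. Telescoping shows that a minimizing policy has average loss $\Lambda$ and that no policy has less. Letting $n\to\infty$ in (5) identifies the minimizers on $G$. Letting $k\to\infty$ in (7) gives $\Lambda\le2A\le\beta\eta N$.

Finally, let $U=h+NV/(4LB)$. Under a minimizing action at $x\notin G$, Lemma 1(a) gives
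$$\mathbb EU(X')-U(x)\le\Lambda-2\beta\eta N\le-\beta\eta N.$$
Since $\operatorname{osc}U=O(N)$, the expected time to reach $G$ is $O(1)$. Markov's inequality, Lemma 1(c) and (4) complete the proof. ∎

### 5.3 Exponential optimality gap (Proof of Theorem 1)

Take $T$ from Lemma 4. The configuration and the reset timer form a Markov chain. Let $\mathcal G$ be the set of its states in which $x\in G$ and no reset is in progress. The chain leaves $\mathcal G$ with probability at most $\varepsilon_N$ per step.

Choose $T_2$ with $2B(1-2g)^{T_2}\le\eta/4$, and start with no reset in progress. By Lemma 1(a,b), while the configuration is balanced,
$$\mathbb EV(X')\le(1-2g)V(x)+B/\sqrt N.\tag{9}$$
By Markov's inequality, with probability at least $1/2$, within $T_2$ steps the chain either reaches $\mathcal G$ or begins a reset. A reset ends in $\mathcal G$ with probability at least $1/2$. Thus (4) holds with $T_0=2T+T_2$.

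Divide time into blocks of length $n=\lfloor e^{C_0N/2}\rfloor$. By (8), *every* policy has expected loss at least $j_n-2B\kappa N$ in each block.

If a block starts in $\mathcal G$, Proposition 3 shows that our policy agrees with an optimal $n$-step policy until the configuration leaves $G$. By (6), its expected loss in that block is at most
$$j_n+A+n\varepsilon_N\cdot nN\|I\|.$$
In any other block its loss is at most $nN\|I\|$. Combining these bounds with (1) and (4),
$$R^*(N,x)-R^-(\pi,x)\le\frac{A+2B\kappa N}{nN}+(n+4T_0)\|I\|\varepsilon_N\le e^{-C_0N/3}.\qquad∎$$

### 5.4 Proof of Lemma 1

(a) For bounded $\varphi$,
$$\mathbb E[X'\varphi\mid x,\mathbf a]=xP\varphi+\frac1N\sum_i\big(a_i-c(s_i)\big)\big(P_1(s_i)-P_0(s_i)\big)\varphi .$$
By (2), $|(P_1(s)-P_0(s)-d)\varphi|\le4L|I(s)|\,\|\varphi\|$ for all $s$. Since $\sum_ia_i=\alpha N$ and $\mu^*\Phi\varphi=0$,
$$\big|\mathbb E[(X'-\mu^*)\varphi]-(x-\mu^*)\Phi\varphi\big|\le4L\|\varphi\|\,\ell(x,\mathbf a)/N .$$
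By independence, $\mathbb E|X'\varphi-\mathbb EX'\varphi|\le\|\varphi\|/\sqrt N$. Apply both bounds to each function $\Phi^k\varphi$ appearing in $V$, and sum with weights $\gamma^{-k}$.

(b) The sum of the $\alpha N$ largest indices is $\min_u\{\alpha Nu+\sum_i(I(s_i)-u)^+\}$, and any cutoff attains this minimum. For balanced $x$ we therefore have
$$\ell_*(x)=\max_{|u|\le\delta}\Big\{\sum_i\big[I(s_i)^+-(I(s_i)-u)^+\big]-\alpha Nu\Big\}.$$
Each bracket lies between $0$ and $u$, so $\operatorname{Lip}\ell_*\le\delta$. Each bracket is also at most $uc(s_i)$, so $\ell_*(x)\le\delta N|xc-\alpha|\le\delta NV(x)$.

(c) By (a), $\mathbb EV(X')\le(1-2g)v+B/\sqrt N$. Apply (3). Index actions qualify by (b), since $\delta\le\beta$.

(d) Let $x,y\in G$. For $u\in[0,1]$, form $Z^u$ by taking each coordinate independently from $y$ with probability $u$ and from $x$ otherwise. Convexity and the variance bound in (a) give $\mathbb EV(Z^u)\le\eta+B/\sqrt N$. By (3), $Z^u$ and all its neighbors lie in $G^+$ with probability at least $1-\varepsilon_N$.

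The derivative of $\mathbb EF(Z^u)$ in $u$ is the sum over $i$ of the expected change in $F$ when coordinate $i$ is switched from $x_i$ to $y_i$. Each term is at most $\operatorname{Lip}F+\varepsilon_N\operatorname{osc}F$ in absolute value. Integrate over $u$. ∎

### 5.5 Proof of Lemma 2

We compare the disagreement between two copies of the system with a process that depends on neither $N$ nor $\delta$.

#### 5.5.1 The cascade

Let $W_1=W(\theta/(4L))$. The *cascade* is a finite multiset of pairs $(s,s')$, starting from one pair. Let $D_t$ be its size. One step consists of the following.

1. Each pair draws independent actions $a\sim\mathrm{Bernoulli}(c(s))$ and $a'\sim\mathrm{Bernoulli}(c(s'))$. Let $b_t=\sum(a-a')$.
2. Then $|b_t|$ new pairs $(\tilde s,\tilde s)$ are born. Their actions are $(0,1)$ if $b_t>0$ and $(1,0)$ if $b_t<0$.
3. Independently of the others, each pair moves according to a coupling of $P_a(s)$ and $P_{a'}(s')$. The coupling is maximal if $s,s'\in W_1$ and independent otherwise. Pairs whose two states are now equal are deleted.

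After step 2, both sides have the same number of active entries. Also, $D_t\le2^t$.

**Lemma 5 (Extinction).** *There is an integer $\tau\ge1$, depending only on the basic constants, such that $\mathbb ED_\tau\le1/4$ for every initial pair.*

#### 5.5.2 Proof of Lemma 2

We treat configurations as multisets, which is legitimate because $F$ is symmetric and the index rule respects permutations. Suppose $x,y\in G^+$ consist of a common part together with, respectively, the first and second coordinates of the $D\le2^\tau$ pairs of the cascade. We couple one step of both systems and the cascade so that this relation persists with probability at least $1-14L\delta D$.

Label the arms so that the common parts agree, and use the same tie-breaking order in both systems. The active common arms then form an initial segment of the same ordering in each system, and the two lengths differ by at most $D$. So at most $D$ common arms receive different actions, and these arms lie in $W(\delta)$.

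Mark the following labels:

- the $D$ labels of the pairs;
- the common arms that receive different actions;
- $2D$ common arms in $W(\delta)$ that are active in both systems, and $2D$ that are passive in both.

The last choice is possible because $\omega N/2\ge4D$. At most $6D$ labels are marked. Unmarked arms make identical transitions in both systems.

To *round* a state–action entry, replace its state by $\tilde s$ if that state lies in $W(\delta)$. By (2), this changes its transition law by at most $L\delta$. Let $\mathcal M,\mathcal M'$ be the rounded multisets of marked entries in the two systems. Let $\Gamma,\Gamma'$ be the rounded multisets on the two sides of the cascade after step 2.

The entries of $\Gamma$ outside $W(\delta)$ are exactly those of $\mathcal M$, because the index rule agrees with $c$ there. Moreover $|\Gamma|\le2D$, while $\mathcal M$ contains at least $2D$ copies of each of $(\tilde s,0)$ and $(\tilde s,1)$. Hence $\Gamma\subseteq\mathcal M$, and likewise $\Gamma'\subseteq\mathcal M'$.

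The multisets $\mathcal M,\mathcal M'$ have equal sizes and, by the budget constraint, equally many active entries. The same holds for $\Gamma,\Gamma'$. The two remainders contain only copies of $(\tilde s,0)$ and $(\tilde s,1)$, so
$$\mathcal M\setminus\Gamma=\mathcal M'\setminus\Gamma'.$$

Give these remainders identical transitions. Couple every true transition, in the systems and in the cascade, maximally with its rounded version, independently across entries. Each pair contributes one entry to each side, so the arms within each system still move independently with the correct laws. At most $12D+2D$ entries are changed by rounding, which gives the claimed failure probability.

Now start from neighbors $x,y\in G^+$ and run this coupling for $t\le\tau$ steps. After a failure, or after either system leaves $G^+$, use a common tie-breaking order and identical transitions wherever state and action agree. This at most doubles the number of disagreements per step. The number $M_t$ of disagreements is therefore always at most $3\cdot2^t$.

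Let $\mathcal E$ be the event that both systems have $V\le2(1-g)\eta$ at times $1,\dots,t$. By Lemma 1(c), $\mathbb P[\mathcal E^c]\le2\tau\varepsilon_N$. On $\mathcal E$, the final configurations are joined, up to a permutation, by a path of $M_t$ single-arm changes inside $G^+$. Thus
$$|\mathcal P^tF(x)-\mathcal P^tF(y)|\le\mathbb E[M_t\mathbf 1_{\mathcal E}]\operatorname{Lip}F+2\tau\varepsilon_N\operatorname{osc}F.$$
The coefficient of $\operatorname{Lip}F$ is at most $3\cdot2^\tau$. For $t=\tau$, Lemma 5 gives the better bound
$$\mathbb E[M_\tau\mathbf 1_{\mathcal E}]\le\mathbb ED_\tau+3\cdot2^\tau\cdot14L\delta2^\tau\le\tfrac14+42L\delta4^\tau\le\tfrac12.$$
The operator $\mathcal P$ preserves symmetry and does not increase $\operatorname{osc}$. Iterating over blocks of $\tau$ steps proves the lemma. ∎

#### 5.5.3 Proof of Lemma 5

In this proof, $K'$ denotes constants that depend only on the basic constants.

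**Lifetimes.** For $s,s'\in W_1$ and any actions, Assumption 2 gives $\|P_a(s)-P_{a'}(s')\|\le1-\theta/2$. Until both of its coordinates lie in $W_1$, a surviving pair moves as two independent $P$-chains.

Choose $\tau_0$ with $K\rho^{\tau_0-1}\le p/2$. Two independent chains both lie in $W_1$ at time $\tau_0-1$ with probability at least $p^2/4$. So any pair is deleted within $\tau_0$ steps with probability at least $p_0=\theta p^2/8$. It follows that a pair survives $k$ steps with probability at most $K'\rho_0^k$, for some $\rho_0<1$.

**A uniform second moment bound.** Let $\zeta_t$ be the signed measure with $\zeta_t\varphi=\sum(\varphi(s)-\varphi(s'))$, summed over the pairs at time $t$. It has total mass zero. Given the past, $b_t$ has mean $\zeta_tc$ and variance at most $D_t$, and
$$\mathbb E[\zeta_{t+1}\varphi\mid\text{past}]=\zeta_tP\varphi-(\zeta_tc)\,d\varphi=\zeta_t\Phi\varphi .$$

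To bound the variance, write $z,z'$ for the next states of a pair. Then $\zeta_{t+1}\varphi$ is the sum, over old and new pairs, of
$$\varphi(z)-\varphi(z')-(a-a')\,d\varphi .$$
The terms of old pairs are independent and bounded by $4\|\varphi\|$. Given the actions and moves of the old pairs, the at most $D_t$ terms of new pairs are independent and centered, each with variance at most $4\|\varphi\|^2$. The conditional variance is therefore at most $20\|\varphi\|^2D_t$.

In the decomposition
$$\zeta_tc=\zeta_0\Phi^tc+\sum_{k<t}(\zeta_{k+1}-\zeta_k\Phi)\Phi^{t-1-k}c,$$
the summands are martingale differences. Let $m_t=\max_{k\le t}(\mathbb ED_k^2)^{1/2}$. Assumption 3 gives
$$\mathbb Eb_t^2\le\mathbb ED_t+4K^2+20K^2\sum_{k<t}\rho^{2(t-1-k)}\,\mathbb ED_k\le K'(1+m_t).$$

Let $Y_k$ count the pairs born at step $k$ that are alive at time $t+1$. Since $Y_k\le|b_k|$,
$$\mathbb EY_k^2\le\mathbb E[|b_k|Y_k]\le K'\rho_0^{t-k}\,\mathbb Eb_k^2.$$
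Also $D_{t+1}\le1+\sum_{k\le t}Y_k$. Minkowski's inequality yields $m_{t+1}\le K'(1+m_t)^{1/2}$. Therefore $\sup_tm_t\le M$, where $M$ depends only on the basic constants.

**Extinction.** Suppose $1\le D_t\le k$. With conditional probability at least $\xi_k=p_0^k\theta^{k\tau_0}$, all present pairs are deleted within $\tau_0$ steps and every pair born meanwhile is deleted at its first transition. The cascade is then empty.

The extinction time belongs to $(t,t+\tau_0]$ for at most $\tau_0$ values of $t$. Hence $\sum_t\mathbb P[1\le D_t\le k]\le\tau_0/\xi_k$. Since $\mathbb P[D_t>0]$ is nonincreasing,
$$\mathbb P[D_t>0]\le\frac Mk+\frac{\tau_0}{t\,\xi_k}.$$
Finally, $\mathbb ED_t\le M\,\mathbb P[D_t>0]^{1/2}$. Choose $k$ large, and then $t=\tau$ large. ∎

### 5.6 Proof of Lemma 3

By Lemmas 1(b) and 2,
$$\operatorname{Lip}(\mathcal P^t\ell_*)\le K_12^{-t/\tau}\delta+K_1\varepsilon_NN\|I\|.\tag{10}$$
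Summing over $t<n\le N$ gives the first bound.

For the second, let $x\in G$. Apply (9) until the chain leaves $G$, and use Lemma 1(b,c). This gives
$$0\le\mathcal P^t\ell_*(x)\le\delta N\Big((1-2g)^t\eta+\frac B{2g\sqrt N}\Big)+t\varepsilon_NN\|I\|.$$
The terms with $t<N^{1/4}$ contribute at most $\delta\eta N/(2g)+O(N^{3/4})$ to $\operatorname{osc}_GH_n$. By (10) and Lemma 1(d), the remaining terms contribute $o(1)$. ∎

### 5.7 Proof of Lemma 4

We follow the growing-prefix idea of [9]. Let $\alpha_0=\min(\alpha,1-\alpha)/2$ and $u_k=1-(1-\alpha_0)^k$. Choose $k_0$, and then $T_1$, so that
$$4B(1-u_{k_0})\le\eta/4,\qquad K\rho^{T_1}<\alpha_0(1-u_{k_0}).$$
Split $T=k_0T_1$ steps into phases $k=0,\dots,k_0-1$ of length $T_1$.

At the start of phase $k$, give every arm with label in $(u_kN,u_{k+1}N]$ a shadow that starts at the arm's state. Shadows follow $c$ independently. Each shadow is coupled to coincide with its arm for as long as the arm takes its ideal action.

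At any time in phase $k$, the first $\lfloor u_kN\rfloor$ shadows have run for at least $T_1$ steps. Conditional on their states $T_1$ steps earlier, they are independent, with laws within $K\rho^{T_1}$ of $\mu^*$. So with probability $1-o(1)$, the number of ones drawn by the first $\lfloor u_{k+1}N\rfloor$ shadows is at most
$$N\big(\alpha u_k+K\rho^{T_1}+\alpha_0(1-u_k)+o(1)\big)\le\alpha N.$$
Likewise, the number of zeros is at most $(1-\alpha)N$. By a union bound and induction over the $T$ steps, with probability $1-o(1)$ no arm separates from its shadow.

Replace the first $\lfloor u_{k_0}N\rfloor$ arms of the final configuration by their shadows. The resulting configuration satisfies
$$\mathbb EV\le2B\big(K\rho^{T_1}+1-u_{k_0}\big)+o(1)\le\eta/4+o(1).$$
Markov's inequality finishes the proof. ∎

## 6 Proofs of the lower bounds and of Corollary 1

*Proof of Proposition 1.* At a time $t\ge1$, let $n_+$ be the number of arms with $I>0$. Given the previous states and actions, $n_+$ is a sum of independent Bernoulli variables with means in $[\sigma,1-\sigma]$. Such a sum has all point probabilities $O(1/\sqrt N)$, so $\mathbb E|n_+-\alpha N|\ge C_1\sqrt N$.

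Under any feasible action, at least $|n_+-\alpha N|$ arms take an action other than $\mathbf 1_{I>0}$. Each of them loses at least $u$ unless $|I|<u$. The expected loss is therefore at least $u(C_1\sqrt N-Nm(u))$. Apply (1). ∎

*Proof of Corollary 1.* The lower bound on the densities gives Assumption 1 and both overlap conditions. For small $u$, continuity and compactness place $W(u)$ in the neighborhood of $\tilde s$ where the difference quotients of $I$ are bounded below. This gives Assumption 2(a) for a large enough $L$.

Since $\mu^*$ has a positive density, we may take $p>0$, and $\omega(\delta)>0$ for all $\delta>0$. Remark 1 gives Assumption 3. Finally, Proposition 1 applies with $m(u)\le M'u$ for some $M'$. Take $u=C_1/(2M'\sqrt N)$. ∎

*Proof of Proposition 2.* Let $\alpha=1/2$. A state is $(e,k,u)\in\{0,1\}\times\{1,2\}\times[0,1]$, and the reward is $-u\mathbf 1\{a\ne e\}$. The next $k$ and $u$ are independent and uniform. To obtain the next $e$, take the current $e$ if $k=1$ and the action $a$ if $k=2$, and flip it with probability $1/4$.

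Here $f=0$, $\lambda=R^{\rm rel}=0$, $I=(2e-1)u$, $c=e$, and $\mu^*$ is uniform. Depending on the choice of $\tilde s$, the function $w(z)$ is $1$ or $1/(1-z/2)$. The stated assumptions follow.

Let $Z=\#\{e=1\}-N/2$. For fixed $b\in[1/2,1)$, give an arm the score $u/(1-b)$ if $k=1$ and $u/b$ if $k=2$. Policy $\pi_b$ sets $a=e$, except that it overrules the $|Z|$ lowest-scoring arms among the $n=N/2+|Z|$ arms that hold the majority bit. The index rule is $\pi_{1/2}$.

On $[0,1/b]$ the scores have density $1/2$. Given any score in this range, $k=2$ with probability $b$. Since $|Z|/n\le1/2<1/(2b)$, all overruled scores lie in this range except with exponentially small probability. Up to exponentially small errors, the number of overruled arms with $k=2$ is therefore $\mathrm{Binomial}(|Z|,b)$, and the $j$th lowest score has mean $2j/(n+1)$. At times $t\ge1$ this gives
$$\mathbb E[\ell\mid Z]=\big(b^2+(1-b)^2\big)\frac{|Z|(|Z|+1)}{n+1}+o(1),$$
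$$\mathbb E[Z'^2\mid Z]=\frac{(1-b)^2}4Z^2+\frac{3N}{16}+O(|Z|+1).$$

Given the states and actions, $|\mathbb EZ'|\le|Z|/2$. By Hoeffding's inequality, for each $\epsilon>0$ and all late times, $|Z|\le\epsilon N$ except with exponentially small probability. So as $N\to\infty$, the long-run average of $\ell$ under $\pi_b$ converges to
$$\frac38\cdot\frac{b^2+(1-b)^2}{1-(1-b)^2/4}.$$
This expression has a strictly negative derivative at $b=1/2$. Some fixed $b>1/2$ therefore improves on the index rule by $\Omega(1/N)$ per arm. ∎

## 7 Conclusion

Exponential asymptotic optimality does not require a tight LP relaxation or a neutral state of positive mass. Under local stability and a regular threshold, the optimal $N$-armed policy preserves the single-armed order on typical configurations. An index policy is then exponentially close to optimal, even though both policies stay polynomially far from the LP bound.

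The result has limits. Our values of $\delta_*$ and $N_0$ are very conservative. Finite degenerate arms are covered only when the indices on the two sides of the threshold are close. Regularity in total variation excludes deterministic belief updates, and the overlap in Assumption 2(b) is not needed in the non-degenerate setting of [10]. It remains open whether the interchange argument extends to deterministic updates or to heterogeneous arms.
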